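\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\GG}{{\mathbb G}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Telescoping in the sample size: a short proof of the
Greene--Wellner bounds for two-sample Kolmogorov--Smirnov statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GW} bounded the tail of the one-sided Kolmogorov--Smirnov statistic for
two samples of equal size from above and from below. We obtain both bounds from
a single series, by fixing the level and letting the sample size increase. The
denominators of the series are logarithmic means. Comparing them with arithmetic
means gives the upper bound, in the sharper form due to D\"umbgen, and comparing
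them with geometric means gives the lower bound. The proof treats all sample
sizes at once and uses neither Stirling's formula nor numerical verification.
\end{abstract}

\section{Introduction: the bounds of Greene and Wellner}

Let $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ be independent with a common continuous
distribution function, and let $\FF_n$ and $\GG_n$ be the empirical distribution
functions of the $X$'s and of the $Y$'s. Put $N\equiv 2n$ and
\[
D_{n,n}^+\equiv\sqrt{\frac n2}\,\sup_x\bigl(\FF_n(x)-\GG_n(x)\bigr),\qquad
D_{n,n}\equiv\sqrt{\frac n2}\,\sup_x\bigl|\FF_n(x)-\GG_n(x)\bigr| .
\]
The possible values of $D_{n,n}^+$ are $a/\sqrt N$ for $a=0,1,\ldots,n$.

For one sample, the inequality of \citet{DKW}, with the constant found by
\citet{Massart}, bounds the one-sided tail by $\exp(-2t^2)$ whenever this number
is at most $1/2$. \citet{Reeve} removed the restriction, and he and
\citet{LeBoudec} gave short proofs. For two samples, \citet{WD} showed that the
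two-sided bound $P(D_{n,n}\ge t)\le 2\exp(-2t^2)$ holds for all $t>0$ exactly
when $n\ge458$. The one-sided question was settled by \citet[Theorem 3]{GW}: the
bound $\exp(-2t^2)$ fails for every $n$, but it becomes true once a
finite-sampling factor is inserted in the exponent.

\begin{thm}[Greene and Wellner, 2016]\label{thm:GW}
Let $n\ge1$.

\noindent A. For every $t>0$,
\begin{equation}\label{eq:A}
P(D_{n,n}^+\ge t)\le\exp\left(-2\,\frac{N}{N+1}\,t^2\right)
\le\exp\left(-2\,\frac{N-1}{N}\,t^2\right).
\end{equation}
In particular $P\bigl(\sqrt{(N-1)/N}\,D_{n,n}^+\ge t\bigr)\le\exp(-2t^2)$.

\noindent B. For every possible value $t=a/\sqrt N$ with $0<t\le1$,
\begin{equation}\label{eq:B}
P(D_{n,n}^+\ge t)>\exp(-2t^2).
\end{equation}
\end{thm}

Part B is printed in \citet{GW} for all $0<t<1$. Their proof starts by taking
$t=a/\sqrt N$ with $1\le a\le\lfloor\sqrt N\rfloor$, and it establishes the
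statement given here. The inequality cannot hold for all real $t\in(0,1)$: the
left side of \eqref{eq:B} equals $n/(n+1)$ throughout $0<t\le1/\sqrt N$, while
the right side tends to $1$ as $t\downarrow0$.

The first inequality in \eqref{eq:A} is due to L.~D\"umbgen, whose short proof is
included in \citet{GW}. The difficulty that remains is in part B. The only proof
of it known to us is the original one, which combines Stirling's formula with
error bounds, Taylor expansions to eighth order, sign checks on six polynomials
for $n\ge31$, and numerical computation for $n\le30$.

Here both parts are read off from one series. Section~\ref{sec:series} derives
the series and Section~\ref{sec:proof} completes the proof.
Section~\ref{sec:compare}, which is not needed for Theorem~\ref{thm:GW}, discusses
related arguments and recovers the other two-sample bounds of \citet{GW}.

\section{Exact tail probabilities and logarithmic means}\label{sec:series}

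We first recall the formula of \citet{GK} and its proof by reflection. Read the
pooled sample in increasing order, stepping up by $1$ at each $X$ and down by $1$
at each $Y$. The result is uniformly distributed over the $\binom{2n}{n}$ paths
of length $2n$ from $0$ to $0$, and its maximum is $\sqrt N D_{n,n}^+$.
Reflection after the first visit to $a$ matches the paths that reach $a$ with the
paths from $0$ to $2a$. Hence, for integers $1\le a\le n$,
\begin{equation}\label{eq:GK}
p_n(a)\equiv P\bigl(D_{n,n}^+\ge a/\sqrt N\bigr)
=\frac{\binom{2n}{n+a}}{\binom{2n}{n}}
=\frac{(n!)^2}{(n-a)!\,(n+a)!}
=\prod_{i=1}^a\frac{n+1-i}{n+i}.
\end{equation}

Now fix $a$ and vary the sample size. The last two expressions in \eqref{eq:GK}
show that $p_{k-1}(a)/p_k(a)=1-a^2/k^2$ for $k>a$, and that $p_k(a)\to1$ as
$k\to\infty$. Therefore
\begin{equation}\label{eq:series}
p_n(a)=\prod_{k>n}\left(1-\frac{a^2}{k^2}\right),
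\qquad\text{that is,}\qquad
-\log p_n(a)=\sum_{k>n}\frac{a^2}{L(k^2,\,k^2-a^2)},
\end{equation}
where $L(u,v)\equiv(u-v)/(\log u-\log v)$ is the logarithmic mean. All that we
need to know about $L$ is the classical inequality (see \citet{Carlson})
\begin{equation}\label{eq:means}
\sqrt{uv}<L(u,v)<\frac{u+v}{2}\qquad\text{for } u>v>0 .
\end{equation}
On dividing by $\sqrt{uv}$ and writing $u/v=e^{2s}$, this becomes
$1<(\sinh s)/s<\cosh s$, which holds for $s>0$ by the mean value theorem.

\section{Upper and lower exponential bounds for $D_{n,n}^+$}\label{sec:proof}

Each half of \eqref{eq:means} leads from \eqref{eq:series} to a telescoping sum.

\begin{thm}\label{thm:main}
Let $1\le a\le n$ be integers.

\noindent A. $p_n(a)<\exp\bigl(-a^2/(n+\frac12)\bigr)$.

\noindent B. If $a^2\le2n+1$, then $p_n(a)>\exp(-a^2/n)$.
\end{thm}

\begin{proof}[\bf Proof]
A. For $k>n$ we have $L(k^2,k^2-a^2)<k^2-a^2/2<k^2-1/4$, so
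\[
-\log p_n(a)>\sum_{k>n}\frac{a^2}{(k-\frac12)(k+\frac12)}=\frac{a^2}{n+\frac12}.
\]

B. For $k>n$ we have $a^2\le2k-1$, and hence
$L(k^2,k^2-a^2)>k\sqrt{k^2-a^2}\ge k(k-1)$. So
\[
-\log p_n(a)<\sum_{k>n}\frac{a^2}{k(k-1)}=\frac{a^2}{n}. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:GW}]
A. Let $a=\lceil t\sqrt N\rceil$. The probability in \eqref{eq:A} is $0$ if
$a>n$, and is $p_n(a)$ otherwise. In the second case apply
Theorem~\ref{thm:main}-A, noting that
\[
\frac{a^2}{n+\frac12}\ge2\,\frac{N}{N+1}\,t^2\ge2\,\frac{N-1}{N}\,t^2 .
\]
The last assertion is \eqref{eq:A} with $t\sqrt{N/(N-1)}$ in place of $t$.

B. Here $a^2=2nt^2\le2n$, so Theorem~\ref{thm:main}-B applies, and $a^2/n=2t^2$.
\end{proof}

\section{Some comparisons and further bounds}\label{sec:compare}

\subsection{Comparisons: methods of proof}

D\"umbgen's proof of part A is the closest precedent for our argument. He fixes
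$n$ and estimates the factors of the finite product in \eqref{eq:GK} by
$\log\{(1-x)/(1+x)\}<-2x$, which is equivalent to the right half of
\eqref{eq:means}. For part A alone, his proof and ours are of similar length.

The advantage of the infinite product is that part B also holds factor by factor.
The corresponding claim for the finite product would be
$(n+1-i)/(n+i)\ge\exp(-(2i-1)/n)$, and this is false in the required range. For
example, when $n=200$ and $i=20=\sqrt{2n}$ we have
$\log(220/181)=0.19513\ldots>39/200$.

The ingredients of the proof are classical. The reciprocal of $p_n(a)$ is
Gurland's ratio $\Gamma(x)\Gamma(y)/\Gamma((x+y)/2)^2$ at $x,y=n+1\pm a$, and the
product in \eqref{eq:series} is a special case of the Euler--Weierstrass product
for the gamma function. See \citet{Merkle} for this ratio, and \citet{Wisniewska}
for other bounds on it derived from the product. Bounding successive differences
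by telescoping terms and then passing to the limit is the device that
\citet{Robbins} used for $n!$ itself. Monotonicity in $n$ also occurs in
\citet[Lemmas 10 and 11]{WDlong}, where it is applied to the increments in $a$ of
$\log p_n(a)+a^2/n$, with $a$ proportional to $\sqrt n$. What we add is the
observation that, with $a$ held fixed, the two halves of \eqref{eq:means} give
the two halves of Theorem~\ref{thm:GW}.

\subsection{Comparisons: exponents and leading constants}

The product in \eqref{eq:series} also identifies the best possible factor in the
exponent of \eqref{eq:A}, and it gives a leading constant for the uncorrected
exponent.

\begin{thm}\label{thm:more}
For all $n\ge1$ and $t>0$:

\noindent (a) $P(D_{n,n}^+\ge t)\le\exp(-2c_nt^2)$, where
$c_n\equiv n\log(1+1/n)>N/(N+1)$. Equality holds at $t=1/\sqrt N$.

\noindent (b) $P(D_{n,n}^+\ge t)\le e^{2/(4n-1)}\exp(-2t^2)$.
\end{thm}

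\begin{proof}[\bf Proof]
As before, it is enough to consider $t=a/\sqrt N$ with $1\le a\le n$.

(a) Bernoulli's inequality gives $1-a^2/k^2\le(1-1/k^2)^{a^2}$. By
\eqref{eq:series},
\[
p_n(a)\le p_n(1)^{a^2}=\left(\frac{n}{n+1}\right)^{a^2}=\exp(-2c_nt^2),
\]
with equality for $a=1$. Also $c_n=n/L(n+1,n)>n/(n+\frac12)$ by \eqref{eq:means}.

(b) For $k>n$, use $\log y\le y-1$ at $y=(k^2-a^2)/(k(k-1))$, and then
$L(k,k-1)<k-\frac12$, to get
\begin{align*}
\log\left(1-\frac{a^2}{k^2}\right)+\frac{a^2}{k(k-1)}
&\le\frac1{k-1}-\log\frac{k}{k-1}\\
&<\frac{1}{2(k-1)(k-\frac12)}<\frac{1}{2(k-\frac54)(k-\frac14)} .
\end{align*}
Summing over $k>n$ gives $\log p_n(a)+a^2/n<2/(4n-1)$.
\end{proof}

A bound for binomial coefficients of the same shape as (b) was obtained by
\citet{Agievich} from estimates based on Stirling's formula.

Parts (c) and (d) of \citet[Theorem 6]{GW} are contained in
Theorem~\ref{thm:GW}. Their parts (a) and (b), originally proved with the help of
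a result of \citet{WD} and computation for $n\le107$, form the next corollary.

\begin{cor}\label{cor:const}
The inequality $P(D_{n,n}^+\ge t)\le C\exp(-2t^2)$, $t>0$, holds with $C=e/2$ for
$n\ge1$, and with $C=1.084315$ for $n\ge5$. The first constant is attained when
$n=1$.
\end{cor}

\begin{proof}[\bf Proof]
For given $n$ the best constant is $\max_{1\le a\le n}p_n(a)e^{a^2/n}$, which
equals $e/2$ when $n=1$. By Theorem~\ref{thm:more}(b) it is at most $e^{2/7}<e/2$
for $n\ge2$, and at most $e^{2/27}<1.077$ for $n\ge7$. For $n=5,6$ the values of
$p_n(a)e^{a^2/n}$ are, to three decimals,
\[
\begin{array}{|c|cccccc|}\hline
a   & 1     & 2     & 3     & 4     & 5     & 6     \\ \hline
n=5 & 1.018 & 1.060 & 1.080 & 0.974 & 0.589 &       \\
n=6 & 1.013 & 1.043 & 1.067 & 1.028 & 0.838 & 0.437 \\ \hline
\end{array}
\]
and all of them are below $1.084$.
\end{proof}

By symmetry $P(D_{n,n}\ge t)\le2P(D_{n,n}^+\ge t)$, so each upper bound above has
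a two-sided version. In this way Theorem~\ref{thm:GW}-A gives
\citet[Theorem 5]{GW}, and Corollary~\ref{cor:const} gives the bound
$P(D_{n,n}\ge t)\le e\cdot\exp(-2t^2)$ of \citet{WD}. We do not recover their
threshold $n\ge458$. Nor do we address the conjecture of \citet{GW} for unequal
sample sizes, where \eqref{eq:GK} is not available.

\end{document}
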